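# When Dimension Reduction Forces Symmetry in Lasso Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

Lasso screening maximizes a linear function over a ball cut by $m$ half spaces. Wang and Ramadge used rotational symmetry to show that the optimal value depends on a feature through only $m+1$ numbers. This paper asks whether another bounding body could offer a similar reduction without the symmetry. Let $m\ge3$, and suppose that $s\le 2m+1$ continuous statistics of the feature suffice for a convex body in dimension $n>s$. We prove that the body is a linear image of a body of revolution whose axis has dimension at most $s-m-1$. The converse also holds, and no smoothness is assumed. The threshold is sharp, since $2m+2$ numbers suffice for a body with a finite symmetry group. As a consequence, we extend the Blaschke–Kakutani characterization of ellipsoids to bodies of revolution.

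## 1. Introduction

The lasso problem
$$
\min_{w\in\mathbb R^p}\ \tfrac12\|x-Bw\|_2^2+\lambda\|w\|_1
$$
represents a signal $x\in\mathbb R^n$ by a few columns, or features, of a dictionary $B$. Screening discards some features before the problem is solved [1, 2]. One encloses the dual solution in a region $\mathcal R$ and computes $\mu(b)=\max_{\theta\in\mathcal R}\theta^Tb$. A feature $b$ with $\mu(b)<1$ and $\mu(-b)<1$ receives zero weight.

The usual region is a ball cut by $m$ half spaces. Wang and Ramadge [3] observed that, once centered, it is invariant under the orthogonal maps that fix the $m$ normals. They concluded that the centered problem sees only the norm of $b$ and its inner products with the normals. These $m+1$ numbers serve for all offsets of the half spaces. Other work has found smaller balls and better half spaces [4, 5, 6], and ellipsoids have also been used [7].

A body of another shape might bound the dual solution more tightly. It is therefore natural to ask which shapes retain the reduction, and whether it can occur without symmetry. We allow any convex body and any continuous statistics of the feature. For $m\ge3$, we show that every reduction from $n$ to at most $2m+1$ numbers comes from a group of the kind used in [3], and that this fails at $2m+2$. For every $m$, the same conclusion holds up to $2m$ numbers. Theorem 1 gives the precise statement.

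The closest earlier result is the theorem of Blaschke [8] and Kakutani [9], by which a body with flat shadow boundaries is an ellipsoid. It corresponds to the case of exactly $m+1$ numbers. Recent extensions localize the flatness hypothesis [10] or use point light sources [11]. Here a shadow boundary may instead span almost twice the flat dimension. Bodies whose projections are bodies of revolution are studied in [12], whereas our hypothesis mentions no symmetry.

Two parts of our argument have smooth antecedents. Gao and Ng [13] give a related dimension count for holomorphic maps that send $m$-planes into $(2m-1)$-planes. Timorin and Petrushchenko [14, 15] study smooth maps that send lines to plane curves. The map we need can be discontinuous, and we do not use their results.

## 2. Core Problem

Let $K\subset\mathbb R^n$ be compact and convex, with $0$ in its interior. Let $N\in\mathbb R^{n\times m}$, $m\ge1$, have unit columns, and let $\psi\in\mathbb R^m$. Replacing the unit ball of [3] by $K$ gives
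$$
\bar\mu_\psi(b)=\max\{z^Tb:\ z\in K,\ N^Tz+\psi\le0\},\tag{1}
$$
with value $-\infty$ if the problem is infeasible.

A *summary* of length $s$ for $N$ is a continuous map $\sigma:\mathbb R^n\to\mathbb R^s$ such that $\sigma(b)=\sigma(b')$ implies $\bar\mu_\psi(b)=\bar\mu_\psi(b')$ for all $\psi$. Let $s_m(K)$ be the least $s$ such that every $N$ has a summary of length $s$. The result of [3] gives $s_m\le m+1$ for the unit ball.

Write $h(u)=\max_{z\in K}z^Tu$, and fix positive constants with $\kappa_1\|u\|\le h(u)\le\kappa_2\|u\|$.

**Lemma 1.** *A continuous map $\sigma$ is a summary for $N$ if and only if $\sigma(b)$ determines $h(b-N\eta)$ for all $\eta\ge0$.*

*Proof.* Since $K$ is compact, the minimax theorem gives
$$
\bar\mu_\psi(b)=\inf_{\eta\ge0}\,[h(b-N\eta)-\psi^T\eta].
$$
In the other direction, $h(b-N\eta)=\max_\psi[\bar\mu_\psi(b)+\psi^T\eta]$ for $\eta\ge0$. The maximum is attained at $\psi=-N^Tz$, where $z\in K$ maximizes $z^T(b-N\eta)$. ∎

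We use four standard facts. The notation $u\parallel v$ means that $u$ and $v$ are linearly dependent.

- **(F1)** The function $h$ is differentiable on a set $D$ of full measure. For $u\in D$, the gradient $g(u)$ is the unique maximizer of $z^Tu$ over $K$. The map $g$ is continuous on $D$ [16, §25].
- **(F2)** The map $g$ has locally bounded variation (BV), meaning that its distributional derivatives are measures. This property survives applying a Lipschitz map, precomposing with a surjective affine map, and restricting to almost every member of a parallel family of planes or lines [17, 18].
- **(F3)** Suppose a bounded measurable function on a ball is constant, or affine, along almost every line with direction in some open set. Then it is constant, or respectively affine, almost everywhere (a.e.), because its first or second distributional derivatives vanish. We apply this to line-valued functions by identifying a line with its orthogonal projector.
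- **(F4)** If a matrix $X$ satisfies $g(x)^TXx=0$ a.e., then $h(e^{tX}x)=h(x)$ for all $t,x$. This follows by integrating along almost every trajectory and using continuity.

## 3. A Symmetry Group of the Bounding Body

Following [3], for a subspace $\mathcal A$ set
$$
S_{\mathcal A}=\{R\in O(n):Rv=v\text{ for all }v\in\mathcal A\}.
$$
A body invariant under $S_{\mathcal A}$ is a *body of revolution* with axis $\mathcal A$. Let $a(K)\le n$ be the least dimension of an axis of an invertible linear image of $K$. Thus $a(K)=0$ exactly for ellipsoids centered at $0$. By Lemma 1, $s_m(K)$ is unchanged by invertible linear maps.

**Lemma 2.** $s_m(K)\le\min\{n,\ m+1+a(K)\}$.

*Proof.* The identity map is a summary. If $K$ has axis $\mathcal A$, then $h(u)$ depends only on $\|u\|$ and the orthogonal projection $P_{\mathcal A}u$. Hence $(P_{\mathcal A}b,N^Tb,\|b\|)$ is a summary by Lemma 1. ∎

The linear symmetries of $K$ form a compact group. We choose coordinates in which they are orthogonal. Then every linear map that preserves $h$ is orthogonal.

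**Lemma 3.** *Let $\mathcal A,\mathcal A'$ have codimension at least two.*

*(i) If $\mathcal A$ is an axis of $K$, then $g(x)\in\mathcal A+\mathbb Rx$ for all $x\in D$. If this inclusion holds a.e., then $\mathcal A$ is an axis.*

*(ii) If $\mathcal A,\mathcal A'$ are axes and $\mathcal A+\mathcal A'\ne\mathbb R^n$, then $\mathcal A\cap\mathcal A'$ is an axis.*

*Proof.* (i) By uniqueness, $g(x)$ is fixed by every element of $S_{\mathcal A}$ that fixes $x$. This gives the inclusion. Conversely, the inclusion and (F4) show that $h$ is invariant under the rotations of $\mathcal A^\perp$. These have the same orbits as $S_{\mathcal A}$.

(ii) Write $g(x)-\alpha x\in\mathcal A$ and $g(x)-\alpha'x\in\mathcal A'$. Pairing with a nonzero vector orthogonal to $\mathcal A+\mathcal A'$ gives $\alpha=\alpha'$ for a.e. $x$. Now apply (i). ∎

## 4. The Span of the Maximizers

A *$k$-configuration* is a finite set $\{u_i\}\subset D$ that spans at most $k$ dimensions and lies in an open half space $\{u:c^Tu>0\}$. Its *rank* is $\dim\operatorname{span}\{g(u_i)\}$. Let $d_k$ be the largest rank of a $k$-configuration. Since $g$ is constant on rays, $d_1=1$, and we may always rescale so that $c^Tu_i=1$.

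The first bound uses the Borsuk–Ulam argument familiar from nonlinear widths [19].

**Lemma 4.** $d_{m+1}\le s_m(K)$.

*Proof.* A rescaled $(m+1)$-configuration lies in an affine subspace of dimension $m$. So we can choose $N$ and $b$ with $u_i=b-N\eta_i$ and all $\eta_i\ge0$. Let $\sigma$ be a summary for $N$ of length $s$, and suppose $W=\operatorname{span}\{g(u_i)\}$ has dimension greater than $s$.

For each $\varepsilon>0$, the Borsuk–Ulam theorem gives a unit vector $x\in W$ with $\sigma(b+\varepsilon x)=\sigma(b-\varepsilon x)$. Then $h(u_i+\varepsilon x)=h(u_i-\varepsilon x)$ for all $i$. A limit point of these vectors as $\varepsilon\to0$ is a unit vector in $W$ orthogonal to every $g(u_i)$, which is impossible. ∎

For a proper subspace $W$, we write throughout
$$
Z=W^\perp,\qquad G=P_Zg,\qquad \mathcal C=\{x:\kappa_1\|P_Zx\|>\kappa_2\|P_Wx\|\}.
$$
Convexity gives, for $x\in D$,
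$$
(P_Zx)^TG(x)\ge h(x)-h(P_Wx)\ge\kappa_1\|P_Zx\|-\kappa_2\|P_Wx\|.\tag{2}
$$
Hence $G\ne0$ on $\mathcal C\cap D$. Also, for each nonzero $z\in Z$, we have $z^TG(x)>0$ for all $x\in D$ near $z$.

The open symmetric cone $\mathcal C$ meets every open half space. So any configuration whose gradients span $W$ can be enlarged by a point that raises its rank. Thus
$$
d_{k+1}\ge\min\{n,\ d_k+1\}.\tag{3}
$$

Call $q\in\mathcal C$ *quiet* if the line $\mathbb RG(x)$ is the same for all $x\in D$ near $q$.

**Lemma 5.** *If $\dim Z\ge2$, some point of $\mathcal C$ is not quiet. If $\dim Z\ge3$, such points span $\mathbb R^n$.*

*Proof.* Suppose $\dim Z\ge2$, so that $\mathcal C$ is connected. If all its points were quiet, $G$ would take values in one line on $\mathcal C$. A nonzero $z\in Z$ orthogonal to that line contradicts (2).

Now suppose $\dim Z\ge3$ and that all non-quiet points lie in a hyperplane $v^\perp$. The set $\{x\in\mathcal C:v^Tx>0\}$ is connected. Indeed, without leaving it we can rotate $P_Zx$ onto the ray of $P_Zv$, or onto any fixed ray if $P_Zv=0$. The points so reached form a convex set. The same holds for $-v$. Hence $G$ takes values in two lines on $\mathcal C\setminus v^\perp$. A nonzero $z\in Z$ orthogonal to both contradicts (2). ∎

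We will need to differentiate relations among maximizers. The pointwise derivative of $g$ can vanish a.e., as it does for polytopes, so we use measures instead.

**Lemma 6.** *Let $\omega$ be a vector-valued measure, defined near the origin of a Euclidean space, that vanishes on no ball about $0$. There is a unit vector $\beta$ with the following property. Suppose $\Phi$ is locally integrable and $\partial_x\Phi=\Lambda\omega$ for some direction $x$ and constant matrix $\Lambda$. Suppose also that, for each small $\varepsilon>0$ and a.e. small $y$,*
$$
\pi(y)\,[\Phi(y+\varepsilon x)-\Phi(y)]=0,
$$
*where the linear maps $\pi(y)$ tend to $\pi_0$ as $y\to0$. Then $\pi_0\Lambda\beta=0$.*

*Proof.* Write $d\omega=\beta(y)\,d\nu$ with $\nu=|\omega|$ and $\|\beta(y)\|=1$. By compactness of the sphere, there is a unit vector $\beta$ such that, for every $\delta>0$, the set $\{y:\|y\|<\delta,\ \|\beta(y)-\beta\|<\delta\}$ has positive $\nu$-measure.

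Fix $\delta>0$ and put $\Delta_\varepsilon(y)=[\Phi(y+\varepsilon x)-\Phi(y)]/\varepsilon$. On a small ball about $0$ we have $\|\pi_0\Delta_\varepsilon\|\le\delta\|\Delta_\varepsilon\|$ a.e. The measure $\Delta_\varepsilon\,dy$ is an average of translates of $\Lambda\omega$ by vectors of length at most $\varepsilon\|x\|$. Letting $\varepsilon\to0$ therefore gives
$$
\Big\|\int\chi\,\pi_0\Lambda\,d\omega\Big\|\le\delta\|\Lambda\|\int|\chi|\,d\nu
$$
for every continuous $\chi$ with compact support in the ball. Thus $\|\pi_0\Lambda\beta(y)\|\le\delta\|\Lambda\|$ for $\nu$-a.e. $y$ in the ball. By the choice of $\beta$, also $\|\pi_0\Lambda\beta\|\le\delta\|\Lambda\|$. Let $\delta\to0$. ∎

## 5. An Increment of One Forces Invariance

In this section we assume
$$
d_k=d\le n-2,\qquad d_{k+1}=d+1.\tag{4}
$$
A *frame* is a $k$-configuration $u_1,\dots,u_d$ with independent gradients. For a frame, put $H=\operatorname{span}\{u_i\}$ and $W=\operatorname{span}\{g(u_i)\}$. By (3), $\dim H=k\le d$.

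**Lemma 7.** *For $x\notin H$, the values of $g$ on $D\cap(H+\mathbb R_{>0}x)$ span at most one dimension modulo $W$.*

*Proof.* Let $c^Tu_i>0$ for all $i$, and take $c'\perp H$ with $c'^Tx=1$. For large $t$, the functional $c+tc'$ is positive on the frame and on any two given points of $H+\mathbb R_{>0}x$. Together they form a $(k+1)$-configuration, whose rank is at most $d+1$. ∎

**Lemma 8.** *For every frame, $W$ is an axis of $K$ and $H\subset W$.*

*Proof.* Scale so that $c^Tu_i=1$. For a.e. small $y\in\mathbb R^n$, the points $u_i+y$ form a frame with span $H_y=(I+yc^T)H$. The span $W_y$ of their gradients is the graph of a linear map $\Phi(y):W\to Z$. This map is a smooth function of the vectors $g(u_i+y)$. So $\Phi$ is BV near $0$, and $\Phi(y)\to0$ as $y\to0$.

We first show that $\Phi$ is not a.e. constant on any ball about $0$. Otherwise $W_y=W$ for a.e. small $y$. Lemma 7, applied to the translated frames, then gives $G(x)\parallel G(x+tv)$ for a.e. $(x,t)$ and a.e. $v$ near $u_1$. By (F3), every point of $\mathcal C$ is quiet. This contradicts Lemma 5.

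Next we linearize. Apply Lemma 6 with $\omega$ the derivative of $\Phi$. The resulting $\beta$ is a nonzero linear map $x\mapsto\beta(x)\in\operatorname{Hom}(W,Z)$.

Let $G_y=(P_Z-\Phi(y)P_W)g$, which represents $g$ modulo $W_y$. Fix $x\in D\setminus H$ with $G(x)\ne0$. For small $y$, we have $x\notin H_y$ and $G_y(x)\neq0$. Lemma 7 for the translated frame gives
$$
[\Phi(y+\varepsilon x)-\Phi(y)]\,P_Wg(u_i+y+\varepsilon x)=G_y(u_i+y+\varepsilon x)\in\mathbb RG_y(x).
$$
The vectors $P_Wg(u_i+y+\varepsilon x)$ form a basis of $W$. Hence the increment of $\Phi$ has range in $\mathbb RG_y(x)$. Take $\pi(y)$ to be composition with the orthogonal projection onto $G_y(x)^\perp$. Since $G_y(x)\to G(x)$, Lemma 6 shows that $\beta(x)$ has range in $\mathbb RG(x)$.

Choose $w\in W$ for which $Lx=\beta(x)w$ defines a nonzero map $L:\mathbb R^n\to Z$. Since $Lx\ne0$ a.e.,
$$
G(x)\in\mathbb R\,Lx\quad\text{for a.e. }x.\tag{5}
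$$
By (2) and (5), $L$ maps onto $Z$.

We can now produce the rotations. Take independent $z_1,z_2\in Z$ and set $J=z_1z_2^T-z_2z_1^T$. By (5),
$$
g(x)^TJLx=G(x)^TJLx=0\quad\text{a.e.}
$$
By (F4), the maps $e^{tJL}$ preserve $h$. They are therefore orthogonal, so $JL$ is skew-symmetric. Its range is $\operatorname{span}\{z_1,z_2\}$, so it is a nonzero multiple of $J$. Thus $h$ is invariant under every plane rotation of $Z$, and $W$ is an axis.

Finally, suppose some $u\in H$ has $P_Zu\ne0$. Choose $x\notin H$ with $x,x+u\in\mathcal C\cap D$ and with $P_Zx,P_Zu$ independent. By Lemma 3(i), $G(x)$ and $G(x+u)$ are nonzero multiples of $P_Zx$ and $P_Z(x+u)$. They are independent, contrary to Lemma 7. ∎

The axis $W$ is larger than necessary. The next result removes $k$ of its dimensions.

**Proposition 1.** *Under (4), $K$ has an axis of dimension $d-k$.*

*Proof.* Fix a frame, and let $\mathcal A$ be an axis of least dimension contained in $W$. Lemmas 3(i) and 8 give $W=\mathcal A+H$. It remains to show that $\mathcal A\cap H=\{0\}$.

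Suppose $0\ne v\in\mathcal A\cap H$. After perturbing $c$ and rescaling the frame, we may assume $c^Tv\ne0$. Take a small $y\notin W$ for which the points $u_i+y$ form a frame. By Lemma 7, $\dim(W+W_y)\le d+1<n$. By Lemmas 8 and 3(ii), $\mathcal A\cap W_y$ is an axis. Minimality gives $\mathcal A\subset W_y$.

Lemma 8 also gives $H_y\subset W_y$. So $W_y$ contains both $v$ and $v+(c^Tv)y$. It therefore contains $y$, and then every $u_i$. Hence $W_y\supset W+\mathbb Ry$, which contradicts $\dim W_y=d$. ∎

## 6. The Borderline Case

Proposition 1 leaves open the sequence $d_k=1,3,5,\dots$. We exclude it by a parity argument.

**Proposition 2.** *If $n\ge8$, it is impossible that $d_2=3$ and $d_3=5$.*

*Proof.* Suppose otherwise. Take a $3$-configuration $u_1,\dots,u_5$ of rank five, scaled to lie in an affine plane $\Pi$ that avoids $0$. After a generic small translation, a.e. point of $\Pi$ lies in $D$ and $g|_\Pi$ is locally BV. The space $W=\operatorname{span}\{g(u_i)\}$ contains $g(p)$ for every $p\in\Pi\cap D$, and $\dim Z\ge3$.

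*Step 1: there are a nonzero linear map $M:W\to\mathbb R^n$ and a scalar function $\gamma$ such that*
$$
Mg(p)=\gamma(p)\,p\qquad(p\in\Pi\cap D).\tag{6}
$$
For a.e. matrix $T$ near $I$, the vectors $g(Tu_i)$ span the graph of a map $\Phi(T):W\to Z$. As before, $\Phi$ is BV and tends to $0$ at $I$. Since $d_3=5$, this graph contains $g(Tp)$ whenever $p\in\Pi$ and $Tp\in D$.

Suppose that $\Phi=0$ a.e. near $I$. Then $G=0$ on $\Omega\cap D$ for a connected open set $\Omega\supset\Pi$. Let $q\in\mathcal C$ be non-quiet. We claim that $g(p)\parallel g(p+tq)$ whenever $t>0$ and both points lie in $\Omega\cap D$.

Assume these two gradients are independent. The vectors $p,q$ are independent, since $p\notin\mathcal C$. For a.e. $(p',x,\tau)$ near $(p,q,0)$, the points
$$
p',\qquad p'+tx,\qquad x,\qquad x+\tau p'
$$
form a $2$-configuration. The first two have independent gradients in $W$. Since $d_2=3$, we get $G(x)\parallel G(x+\tau p')$. By (F3), $q$ is quiet, a contradiction. This proves the claim.

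By Lemma 5, the non-quiet points span $\mathbb R^n$. So the line $\mathbb Rg$ has zero distributional derivative on $\Omega$ and is constant there. This contradicts $\dim W=5$.

Hence Lemma 6 applies to the derivative of $\Phi$ at $I$. It gives a nonzero linear map $\beta:\mathbb R^{n\times n}\to\operatorname{Hom}(W,Z)$. Let $p\in\Pi\cap D$, $e\in\mathbb R^n$ and $v\perp p$. Since $(T+\varepsilon ev^T)p=Tp$,
$$
[\Phi(T+\varepsilon ev^T)-\Phi(T)]\,P_Wg(Tp)=0.
$$
Lemma 6 gives $\beta(ev^T)g(p)=0$. Choose $e$ and $z\in Z$ so that the identity $v^TMw=z^T\beta(ev^T)w$ defines a nonzero $M$. Then $Mg(p)$ is orthogonal to every $v\perp p$, which is (6).

We record what (6) provides. The function $\gamma$ is continuous on $\Pi\cap D$ and is not identically zero. So it is bounded away from zero on some disc $O\subset\Pi$. Let $\mathcal L$ be the space of affine functions on $\Pi$. The coordinates of $g|_\Pi$ span a five-dimensional space of functions, which contains the three-dimensional space $\gamma\mathcal L$. Complete a basis with $f_1,f_2$, and put $f=(f_1,f_2)$.

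Call a line in $\Pi$ *typical* if it meets $O$ and a.e. point of it lies in $D$. On such a line, the values of $g$ have rank two or three. In the first case, both $f_i$ restrict to elements of $\gamma\mathcal L$. In the second, exactly one combination $\zeta^Tf$ does so, up to scale. We call $\zeta$ the *null vector* of the line.

*Step 2: if $\ell$ is a typical line of rank three, then a.e. nearby line has the same null vector.*

Choose coordinates $(t,\tau)$ on $\Pi$ with $\ell=\{\tau=0\}$, and change basis so that $\zeta=(1,0)$. Choose three generic values of $t$ at which the vectors $(f_2,\gamma,t\gamma)$ on $\ell$ are independent. For a.e. small $y=(y_0,y_1)$, on the line $\tau=y_0+y_1t$ we have
$$
f_1=\rho(y)f_2+\big(\varphi_0(y)+t\varphi_1(y)\big)\gamma.
$$
Cramer's rule at the three chosen values, with (F2), shows that $\rho,\varphi_0,\varphi_1$ are BV. It also shows that $\rho(y)\to0$ as $y\to0$. We must prove that $\rho=0$ a.e. near $0$.

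Fix a generic $t$ and put $x_t=(-t,1)$. The lines with parameters $y$ and $y+\varepsilon x_t$ meet at $p=(t,y_0+y_1t)$. Writing $\Delta$ for the increment between these parameters, we get
$$
f_2(p)\,\Delta\rho+\gamma(p)\,\Delta(\varphi_0+t\varphi_1)=0.
$$
The measures $\partial_{x_t}\rho$ and $\partial_{x_t}(\varphi_0+t\varphi_1)$ are polynomials in $t$ of degrees at most one and two. Let $\omega$ be the vector of their five coefficients.

If $\rho$ is not a.e. zero on any ball about $0$, then Lemma 6 applies to $\omega$. It yields polynomials $r_1,r_2$ with $\deg r_i\le i$, not both zero, such that
$$
f_2r_1+\gamma r_2=0\quad\text{a.e. on }\ell.
$$
Since $\gamma\ne0$ on $\ell\cap O$, we have $r_1\ne0$. On $\ell$, each coordinate of $g$ is a combination of $f_2,\gamma,t\gamma$. So, writing $p(t)\in\mathbb R^n$ for the point $(t,0)$,
$$
g(p(t))=\frac{\gamma(p(t))}{r_1(t)}\,q(t)\quad\text{a.e.},\qquad q(t)=q_0+q_1t+q_2t^2.
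$$
The vectors $q_0,q_1,q_2$ are independent because $\ell$ has rank three. Now $p^Tg(p)=h(p)\ge\kappa_1\|p\|$ and $0<\|g(p)\|\le\kappa_2$. It follows that
$$
|p(t)^Tq(t)|\ge(\kappa_1/\kappa_2)\,\|p(t)\|\,\|q(t)\|
$$
for a.e. $t$, and hence for all $t$. The right side is positive and grows like $|t|^3$. So $p(t)^Tq(t)$ is a real polynomial of degree three with no real root. This contradiction completes Step 2.

By (F3), it follows that $\zeta^Tf/\gamma$ is affine near every point of $\ell\cap O$.

*Step 3: the contradiction.*

Suppose first that $f/\gamma$ is affine on no subdisc of $O$. By (F3), the typical lines of rank three are then dense among the lines meeting $O$. Two of them that cross in $O$ have the same null vector, since otherwise $f/\gamma$ would be affine near the crossing. Any two of them are crossed in $O$ by a third. So they all share one null vector $\zeta$.

Thus $\zeta^Tf$ restricts to an element of $\gamma\mathcal L$ on every typical line. By (F3), $\zeta^Tf=\gamma l$ on $O$ for some $l\in\mathcal L$. This identity extends along the typical lines to almost all of $\Pi$. It contradicts the choice of $f_1,f_2$.

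Suppose instead that $f/\gamma$ is affine on a subdisc $O'$. After subtracting elements of $\gamma\mathcal L$, we have $f=0$ on $O'$. Let $E=\{p\in\Pi\cap D:f(p)=0\}$. Since $g\ne0$, we have $\gamma\ne0$ on $E$. By (6), two distinct points of $E$ have independent gradients. Hence the values of $f$ have rank at most one on any line that contains two points of $E$.

Choose $p_1,p_2$ with $f(p_1),f(p_2)$ independent. Independence persists at nearby points of $D$. So a.e. line near the line through $p_1,p_2$ meets $E$ at most once. Thus $f\ne0$ a.e. on a neighborhood of the segment $[p_1,p_2]$. On that neighborhood, $\mathbb Rf$ is constant along a.e. line through $O'$. By (F3), it is locally constant. Hence $f(p_1)\parallel f(p_2)$, a contradiction. ∎

## 7. The Shortest Summary

The two propositions now give the main result.

**Theorem 1.** *For every convex body $K\subset\mathbb R^n$ with $0$ in its interior, and every $m\ge1$,*
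$$
\min\{n,\ m+1+a(K),\ 2m+1\}\ \le\ d_{m+1}\ \le\ s_m(K)\ \le\ \min\{n,\ m+1+a(K)\}.
$$
*If $m\ge3$, or if $m=2$ and $n\ge8$, then $2m+1$ may be replaced by $2m+2$. For no $m$ may it be replaced by $2m+3$.*

*Proof.* The last two inequalities are Lemmas 4 and 2. For the first, we may assume $d_{m+1}<n$. By (3), the increments $d_{k+1}-d_k$ are positive for $1\le k\le m$. If one of them equals one, Proposition 1 gives
$$
a(K)\le d_k-k\le d_{m+1}-(m+1).
$$
Otherwise all are at least two, and $d_{m+1}\ge2m+1$.

In this last case, for $m\ge2$, equality forces $d_2=3$ and $d_3=5$. Proposition 2 excludes this when $n\ge8$. For $m\ge3$, the condition $n\ge8$ follows from $n>d_{m+1}$.

For sharpness, let $n\ge2m+3$, and let $K$ be the Minkowski sum of two ellipsoids given by
$$
h=\sqrt{Q_1}+\sqrt{Q_2},\qquad Q_1(b)=b^Tb,\qquad Q_2(b)=b^TAb,\qquad A=\operatorname{diag}(1,\dots,n).
$$
By Lemma 1, $(Q_1(b),Q_2(b),N^Tb,N^TAb)$ is a summary of length $2m+2$.

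Since $Q_1Q_2$ is not a square, the minimal polynomial of $h^2$ over the rational functions is
$$
X^2-2(Q_1+Q_2)X+(Q_1-Q_2)^2.
$$
A linear symmetry of $h$ preserves its coefficients, so it permutes $Q_1,Q_2$. The maps that fix both forms are diagonal sign matrices. The symmetry group is therefore finite, and $a(K)\ge n-1$. A lower bound with $2m+3$ would give $s_m(K)\ge2m+3$, which is false. ∎

The reduction in [3] uses one inner product per half space and one precomputed number per feature. We can now identify the bodies for which a few more precomputed numbers are enough.

**Corollary 1.** *Let $r\ge1$ and $n>2r$. Then $a(K)\le r-1$ if and only if there are a matrix $A$ and a continuous map $\sigma_0:\mathbb R^n\to\mathbb R^r$ such that $(v^TAb,\sigma_0(b))$ is a summary for every single unit normal $v$.*

*Proof.* If $a(K)\le r-1$, use the summary of Lemma 2 after a linear change of coordinates. Conversely, apply Lemma 1 with $v$ along $N\eta$. It shows that $(N^TAb,\sigma_0(b))$ is a summary for every $N$. Hence $s_r(K)\le2r<n$, and Theorem 1 with $m=r$ gives $a(K)\le r-1$. ∎

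Theorem 1 also has a purely geometric form. For a subspace $U$, the *shadow boundary* $\Sigma(U)$ is the set of points of $K$ that have a nonzero outer normal in $U$. The case $a=0$ below is the Blaschke–Kakutani theorem.

**Corollary 2.** *Let $a\ge0$ and $k+a<n$. Assume $a\le k-2$, or $a=k-1$ and $k\ge4$. The following are equivalent.*

1. *$K$ is a linear image of a body of revolution with an axis of dimension at most $a$.*
2. *For a dense set of $k$-dimensional subspaces $U$, the set $\Sigma(U)$ spans at most $k+a$ dimensions.*
3. *Every $k$-dimensional subspace $U$ lies in the range of a linear projection $P$ of rank at most $k+a$ with $h(Px)\le h(x)$ for all $x$.*

*Proof.* All three conditions are invariant under invertible linear maps. Suppose $K$ has an axis $\mathcal A$ of dimension at most $a$. For $u\notin\mathcal A$, every maximizer of $z^Tu$ lies in $\mathcal A+\mathbb Ru$, since otherwise a rotation would improve it. This gives condition 2 for all $U$ with $U\cap\mathcal A=\{0\}$. The orthogonal projection onto $\mathcal A+U$ is the average of $I$ and an element of $S_{\mathcal A}$, which gives condition 3.

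Condition 2 implies $d_k\le k+a$, because the maximizers for normals near $u\in D$ are near $g(u)$. Under condition 3, let $u\in U\cap D$. Then $P^Tg(u)$ lies in $K$ and maximizes $z^Tu$, so it equals $g(u)$. Again $d_k\le k+a$. In both cases, Theorem 1 with $m=k-1$ gives $a(K)\le a$. ∎

## 8. Conclusion

We studied the optimization problem of lasso screening with the ball replaced by an arbitrary convex body. For $m\ge3$ half spaces, a reduction from $n$ to at most $2m+1$ numbers per feature occurs only for linear images of bodies of revolution. The shortest summary then has length exactly $m+1+a(K)$, and the symmetry argument of Wang and Ramadge attains it. From $2m+2$ numbers onward, a reduction is possible with no continuous symmetry.

These statements concern the exact value of (1) for all offsets. They do not bound running time or rule out approximate tests. For $m=1$, and for $m=2$ with $n\in\{6,7\}$, we have proved that symmetry is necessary up to $2m$ numbers, and the single value $2m+1$ is not settled here.
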